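\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{dataassumption}[theorem]{Data Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\Lo}{\mathcal L}
\newcommand{\D}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Critical Prior Smoothness for Elliptic Bayesian\\ Inverse Problems on Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Bayesian recovery of $u$ in $(\kappa^2-\nabla\cdot(e^u\nabla))^\beta p=f$ on a compact metric graph from finitely many measurements with Gaussian noise. Bolin, Li and Sanz-Alonso proved well-posedness for $\beta\ge1$ and Whittle--Mat\'ern priors of order $\alpha>1$. We identify $\alpha=1/4$ as the critical order. Let $\beta>0$, let $f$ be continuous, and let the measurements be point values or averages of $p$. If $\alpha>1/4$, the posterior is globally Lipschitz in the data and is the Hellinger limit of its spectral truncations. After Wick renormalization, and under a subcriticality condition on the prior, the same holds at $\alpha=1/4$, where $u$ is only a distribution. If $\alpha<1/4$, the truncated posteriors converge setwise to the prior, under any deterministic renormalization that varies on no finer than polynomial scales. The main tool is a stability bound for the forward map in a weak metric on the resistance $e^{-u}dx$. For $\beta\ge1$ it is a global Lipschitz bound whose constant depends neither on the coefficients nor on the graph.
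\end{abstract}

\section{Introduction}

Diffusion through networks of thin channels, wires or fractures is described by differential equations on metric graphs \cite{BK}. The conductivity of such a medium is seldom known, and it may fluctuate on many scales. We consider the recovery of the log-conductivity $u$ in
\begin{equation}\label{eq:pde}
\bigl(\kappa^2-\nabla\cdot(e^u\nabla)\bigr)^\beta p=f
\end{equation}
from noisy measurements of $p$, and we ask how rough $u$ is allowed to be.

In the Bayesian approach \cite{Stuart}, this is a question about the prior. The problem is called well-posed if the posterior exists and is stable under perturbations of the data. For computation one also wants discretized posteriors to converge, and their limit to depend on the data. We use the Whittle--Mat\'ern priors of \cite{BSW,BKKS}, whose covariance is $\Lo_{\rm ref}^{-2\alpha}$ for a second-order operator $\Lo_{\rm ref}$. Their samples are in $H^1$ for $\alpha>3/4$ and are continuous for $\alpha>1/4$. For $\alpha\le1/4$ they are distributions, so that $e^u$ has no direct meaning.

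Elliptic and fractional elliptic Bayesian inversion in Euclidean domains was analyzed in \cite{DS,GS}. The closest work to ours is that of Bolin, Li and Sanz-Alonso \cite{BLS}, who introduced the problem on metric graphs. For $\beta\ge1$ and $\|u\|_\infty\le M$, their Theorem 4.1 bounds the forward map by $ce^{\beta M}$ and its Lipschitz constant by $ce^{(\beta+2)M}$. Their Theorem 4.7 deduces well-posedness for $\alpha>1$. The general results of Latz \cite{Latz} and Sprungk \cite{Sprungk} show that stability in the data needs little more than a measurable forward model. They therefore reach every $\alpha>1/4$, but they do not apply when the forward model is undefined on samples of the prior. That a Bayesian model may degenerate under refinement was shown, for the total variation prior, by Lassas and Siltanen \cite{LS}; see also \cite{LSS}.

On the forward side, it is classical that a one-dimensional equation depends continuously on the reciprocal of its coefficient in a weak topology \cite{JKO}, and that this reciprocal may be a measure \cite{ET}. Ehnes and Hambly \cite{EH} approximate the related Krein--Feller operators on an interval through uniform convergence of distribution functions. Avelin, Kuusi, Nummi, Saksman, T\"olle and Viitasaari \cite{Avelin} solved \eqref{eq:pde} by explicit formulas for log-correlated $u$ on an interval, with $\kappa=0$ and $\beta=1$. We adopt their renormalization, which turns $e^{-u}dx$ into a Gaussian multiplicative chaos \cite{Kahane,RV}. Diffusion in a log-correlated potential in higher dimensions is studied in \cite{ABK}.

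We strengthen both theorems of \cite{BLS} and locate the point at which the theory stops.
\begin{enumerate}
\item \emph{Forward map.} We prove a stability bound in a weak metric on $e^{-u}dx$, with a constant that does not depend on $u$. It is Lipschitz for $\beta\ge1$ and $f\in L^1$, and H\"older with the optimal exponent $\beta$ for $\beta<1$ and $f\in L^r$, $r>1/\beta$. In the norms used in \cite{BLS}, with $f\in L^2$, we replace both $e^{\beta M}$ and $e^{(\beta+2)M}$ by $e^{M/2}$ in $H^1$ (for $\beta>1/2$) and by $e^{M/4}$ in $L^\infty$ (for $\beta>1/4$). These factors are optimal.
\item \emph{Critical prior.} For observations that are continuous in the supremum norm, and $f$ as in the first bound, we prove well-posedness and Hellinger convergence of the Wick-renormalized truncations at $\alpha=1/4$. We assume that the diffusion coefficient of $\Lo_{\rm ref}$ has infimum larger than $1/(4\pi^2)$. For this renormalization the constant cannot be lowered.
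\item \emph{Rougher priors.} For such observations, continuous $f$ and $\alpha<1/4$, the truncated posteriors converge setwise to the prior. No deterministic renormalization varying on polynomial scales prevents this.
\end{enumerate}
We know of no earlier result of the second or third kind, even when the graph is an interval.

Section~\ref{sec:background} introduces operators with measure-valued resistance, and Section~\ref{sec:formulation} sets up the inverse problem. Section~\ref{sec:theory} states and proves the main results. Section~\ref{sec:conclusions} lists the cases that remain open. The estimates on the prior are proved in Appendix~\ref{app}.

\section{Background}\label{sec:background}

\subsection{Metric Graphs and Function Spaces}

Throughout, $\Gamma$ is a compact connected metric graph with edge set $E$, total length $|\Gamma|$ and shortest-path distance $\dist$. Each edge $e$ is identified with $[0,\ell_e]$. An \emph{interval} is a nondegenerate closed subinterval of an edge. We write $\|\cdot\|_r$ for the norm of $L^r(\Gamma,dx)$ and $\|\cdot\|_{r\to\infty}$ for the operator norm from $L^r$ to $L^\infty$. The space $H^1(\Gamma)$ consists of the continuous functions that are in $H^1$ on every edge. Its elements satisfy
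\begin{equation}\label{eq:GN}
\|\phi\|_\infty^2\le C\|\phi\|_2\|\phi\|_{H^1},\qquad
|\phi(x)-\phi(z)|^2\le \dist(x,z)\|\phi\|_{H^1}^2 .
\end{equation}
It is convenient to set $X_0=L^2(\Gamma)$, $X_{1/4}=C(\Gamma)$ and $X_{1/2}=H^1(\Gamma)$.

A \emph{resistance} is a finite Borel measure on $\Gamma$ that has no atoms and gives positive mass to every interval. We equip the set $\M$ of resistances with the metric
\[
\D(\rho_1,\rho_2):=\sum_{e\in E}\ \sup_{\text{intervals }I\subset e}|\rho_1(I)-\rho_2(I)| .
\]
Convergence in $\D$ is uniform convergence of the distribution functions on each edge. A function $u\in L^\infty(\Gamma)$ defines the resistance $\rho_u:=e^{-u}dx$, and $\D(\rho_{u_1},\rho_{u_2})\le\|e^{-u_1}-e^{-u_2}\|_1$.

\subsection{Quantum Graphs with Singular Resistance}

Let $\rho\in\M$. Reparametrizing each edge by $t\mapsto\rho([0,t])$ gives a homeomorphism from $\Gamma$ onto another compact metric graph $\Gamma_\rho$. Let $H_\rho$ be the pullback of $H^1(\Gamma_\rho)$, and let $\partial_\rho$ be the derivative in the new coordinate. Thus $H_\rho$ is dense in $C(\Gamma)$, and each $\phi\in H_\rho$ has bounded variation on the edges, with $d\phi=\partial_\rho\phi\,d\rho$. Set
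\[
\En_\rho(\phi,\psi):=\int_\Gamma\partial_\rho\phi\,\partial_\rho\psi\,d\rho,\qquad \En_\rho(\phi):=\En_\rho(\phi,\phi).
\]
The oscillation of $\phi$ is at most $(\rho(\Gamma)\En_\rho(\phi))^{1/2}$, so $(\En_\rho(\phi)+\|\phi\|_2^2)^{1/2}$ is equivalent to the norm of $H^1(\Gamma_\rho)$. Hence $\En_\rho$ is a Dirichlet form on $L^2(\Gamma,dx)$. We denote its nonnegative self-adjoint operator by $A_\rho$. For a fixed constant $\kappa>0$ and for $\lambda>0$, put
\[
\Lo_\rho:=\kappa^2+A_\rho,\qquad R_\rho^\lambda:=(\lambda+A_\rho)^{-1}.
\]
If $\rho=\rho_u$, then $H_\rho=H^1(\Gamma)$ and $\En_\rho(\phi)=\int e^u|\phi'|^2dx$. In that case $\Lo_\rho$ is the operator in \eqref{eq:pde}, with standard Kirchhoff vertex conditions.

Let $k_\beta$ be the gamma probability density with shape $\beta$ and rate $\kappa^2$. The spectral theorem gives
\begin{align}
\kappa^{2\beta}\Lo_\rho^{-\beta}&=\int_0^\infty k_\beta(t)\,e^{-tA_\rho}\,dt, &&\beta>0,\label{eq:gamma}\\
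\Lo_\rho^{-\theta}&=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{-\theta}R_\rho^{\kappa^2+t}\,dt, &&0<\theta<1.\label{eq:bala}
\end{align}
The semigroup $e^{-tA_\rho}$ is symmetric and Markovian. Therefore $\kappa^{2\beta}\Lo_\rho^{-\beta}$ and $\lambda R_\rho^\lambda$ act as contractions on $L^r(\Gamma)$ for $1\le r\le\infty$.

Point evaluations are continuous on $H_\rho$, so there is a unique $G_\rho^\lambda(x,\cdot)\in H_\rho$ with
\begin{equation}\label{eq:green}
\En_\rho\bigl(G_\rho^\lambda(x,\cdot),\phi\bigr)+\lambda\int_\Gamma G_\rho^\lambda(x,z)\phi(z)\,dz=\phi(x)\qquad\text{for all }\phi\in H_\rho .
\end{equation}
This Green function is symmetric and is the integral kernel of $R^\lambda_\rho$.

\section{Inverse Problem Formulation}\label{sec:formulation}

Given $\beta>0$ and a source $f$, we define the \emph{forward map} on $\M$ by
\[
\F(\rho):=\Lo_\rho^{-\beta}f .
\]
The map studied in \cite{BLS} is $u\mapsto\F(\rho_u)$. We call $f$ \emph{admissible} if either $\beta\ge1$ and $f\in L^1(\Gamma)$, or $0<\beta<1$ and $f\in L^r(\Gamma)$ for some $r\in(1/\beta,\infty]$. A bounded source is admissible for every $\beta>0$.

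The bound $|q|\le1$ below is a version of a familiar fact about electrical networks: a unit current carries at most one unit through any wire \cite{LP}.

\begin{proposition}[Properties of $\Lo_\rho$]\label{prop:L}
Let $\rho\in\M$, $\lambda>0$, $x\in\Gamma$, and write $g=G_\rho^\lambda(x,\cdot)$.
\begin{enumerate}
\item We have $g\ge0$ and $\lambda\int_\Gamma g\,dz=1$.
\item In the interior of each edge, the flux $q=\partial_\rho g$ has a right-continuous version with total variation at most $2$, and $|q|\le1$. Consequently, for $h\in L^1(\Gamma)$, the function $R^\lambda_\rho h$ is continuous. Its oscillation is at most $\|h\|_1\rho(I)$ on an interval $I$ and at most $\|h\|_1\rho(\Gamma)$ on $\Gamma$.
\item If $f$ is admissible, then $\F(\rho)\in C(\Gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Test \eqref{eq:green} with the negative part of $g$ and with the constant $1$.

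(2) Test functions supported inside an edge show that $dq=\lambda g\,dz-\delta_x$ there, in the sense of distributions on $\Gamma_\rho$. By (1), this measure has total variation at most $2$.

Suppose that $q$ has constant sign and $|q|\ge b>0$ on an interval $J$. Then $g$ maps $J$ monotonically onto some $[\tau,\tau+\delta]$, where $\delta=\int_J|q|\,d\rho>0$. Testing \eqref{eq:green} with $\phi=\min\{1,(g-\tau)_+/\delta\}$ gives
\[
b\le\frac1\delta\int_{\{\tau<g<\tau+\delta\}}q^2\,d\rho=\En_\rho(g,\phi)=\phi(x)-\lambda\int_\Gamma g\phi\,dz\le1 .
\]
Right-continuity now yields $|q|\le1$. The claims on $R^\lambda_\rho h$ follow from the symmetry of $G_\rho^\lambda$.

(3) For $\beta\ge1$, write $\F(\rho)=R_\rho^{\kappa^2}\Lo_\rho^{-(\beta-1)}f$ and use (2). For $\beta<1$, parts (1) and (2) give $g\le(\lambda|\Gamma|)^{-1}+\rho(\Gamma)$. Interpolation with $\|g\|_1=1/\lambda$ gives $\|R_\rho^\lambda\|_{r\to\infty}\le C_\rho\lambda^{1/r-1}$ for $\lambda\ge\kappa^2$. Since $\beta>1/r$, the integral \eqref{eq:bala} applied to $f$ converges absolutely in $C(\Gamma)$.
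\end{proof}

The data are $y=\Q p+\eta\in\R^m$, where $p$ is the solution, $\Q p=(l_1(p),\dots,l_m(p))^\top$, and $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite.

\begin{dataassumption}\label{DA}
One of the following holds.
\begin{itemize}
\item[\rm(A)] The source $f$ is admissible, and the $l_j$ are bounded linear functionals on $C(\Gamma)$.
\item[\rm(B)] The prior has order $\alpha>1/4$ and $f\in L^2(\Gamma)$. For some $\sigma\in\{1/4,1/2\}$ we have $\beta>\sigma$, and the $l_j$ are bounded linear functionals on $X_\sigma$.
\end{itemize}
\end{dataassumption}

Case (A) covers point values and averages. Case (B) with $\sigma=1/2$ contains the setting of \cite{BLS}; that the solution lies in $X_\sigma$ is part of Theorem~\ref{thm:bounded}.

\subsection{Prior Distribution}

Let $\Lo_{\rm ref}=\kappa_{\rm ref}^2-\nabla\cdot(a_{\rm ref}\nabla)$, with Kirchhoff conditions and measurable coefficients satisfying
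\[
0<a_-\le a_{\rm ref}\le a_+<\infty,\qquad 0<\kappa_-\le\kappa_{\rm ref}\le\kappa_+<\infty .
\]
Let $(\nu_j,\psi_j)_{j\ge1}$ be its eigenpairs, with $\nu_j$ nondecreasing and $\psi_j$ orthonormal in $L^2(\Gamma)$. Weyl's law and the min--max principle give $\nu_j\asymp j^2$. For $\alpha>0$, the prior $\mu_0$ is the law of the solution of $\Lo_{\rm ref}^\alpha u=\mathcal W$, where $\mathcal W$ is white noise:
\[
u=\sum_{j\ge1}\nu_j^{-\alpha}\xi_j\psi_j,\qquad \xi_j\ \text{independent }\mathcal N(0,1).
\]
We identify $u$ with its sequence of coefficients, so that $\mu_0$ makes sense for all $\alpha>0$. Expectation under $\mu_0$ is denoted by $\Ex$. For $\alpha\le1/4$ the series almost surely diverges in $L^2(\Gamma)$.

Let $u^N$ be the sum of the first $N$ terms and let $v_N(x)=\Ex\,u^N(x)^2$. A \emph{renormalization} is a deterministic sequence $c_N\in C(\Gamma)$. It defines the random resistances
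\[
\rho^N:=e^{-u^N-c_N}\,dx .
\]
The \emph{standard choice} is $c_N=0$ for $\alpha>1/4$, and the Wick renormalization $c_N=v_N/2$ for $\alpha=1/4$. We write $a_*:=1/(4\pi^2)$.

\begin{proposition}[Resistance under the Prior]\label{prop:prior}
With the standard choice of $c_N$ in parts 1--3, the following hold.
\begin{enumerate}
\item If $\alpha>1/4$, then almost surely $u^N\to u$ uniformly, and so $\rho^N\to\rho^\infty:=\rho_u$ in $(\M,\D)$.
\item If $\alpha=1/4$ and $a_->a_*$, then almost surely $\rho^N$ converges in $\D$ to some $\rho^\infty\in\M$.
\item If $\alpha=1/4$ and $a_+<a_*$, then $\rho^N(\Gamma)\to0$ in probability.
\item If $\alpha<1/4$, there is $c>0$ such that $\min_\Gamma v_N\ge cN^{1-4\alpha}$ for all large $N$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. Parts 2 and 3 are Kahane's dichotomy \cite{Kahane} for this field. In parts 1 and 2, the definition of $\rho^N$ shows that
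\begin{equation}\label{eq:shift}
\rho^\infty(u+h)=e^{-h}\rho^\infty(u)\qquad\text{for every finite linear combination $h$ of the }\psi_j .
\end{equation}

\subsection{Likelihood Function}

The truncated forward models are $\G_N(u):=\Q\F(\rho^N)$. In the cases where $\rho^\infty$ has been defined, the forward model is $\G(u):=\Q\F(\rho^\infty)$. The likelihood is proportional to $\exp(-\Phi(u;y))$, where
\[
\Phi(u;y):=\tfrac12\bigl\|\Sigma^{-1/2}\bigl(y-\G(u)\bigr)\bigr\|^2 .
\]

\subsection{Posterior Distribution}

The posterior $\mu^y$ is given by
\begin{equation}\label{eq:post}
\frac{d\mu^y}{d\mu_0}(u)=\frac{e^{-\Phi(u;y)}}{Z(y)},\qquad Z(y):=\Ex\,e^{-\Phi(u;y)} .
\end{equation}
The truncated posterior $\mu_N^y$ is defined in the same way with $\G_N$ in place of $\G$. Under $\mu_N^y$, the first $N$ coefficients follow the posterior of the $N$-dimensional model and the others keep their prior law. Two probability measures with $\mu_0$-densities $\pi$ and $\pi'$ are at Hellinger distance $d_H$, where $d_H^2=\frac12\Ex(\sqrt\pi-\sqrt{\pi'})^2=1-\Ex\sqrt{\pi\pi'}$.

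\section{Well-posedness Theory}\label{sec:theory}

\subsection{Main Results}

We begin with the deterministic estimates, which are proved in Subsection~\ref{ssec:forward}. The first requires no ellipticity and applies to singular resistances.

\begin{theorem}[Stability of the Forward Map]\label{thm:forward}
Let $\rho_1,\rho_2\in\M$. If $\beta\ge1$ and $f\in L^1(\Gamma)$, then
\begin{equation}\label{eq:lip}
\|\F(\rho_1)-\F(\rho_2)\|_\infty\le8\beta\,\kappa^{2-2\beta}\,\|f\|_1\,\D(\rho_1,\rho_2).
\end{equation}
If $0<\beta<1$ and $f\in L^r(\Gamma)$ with $1/\beta<r\le\infty$, then
\begin{equation}\label{eq:holder}
\|\F(\rho_1)-\F(\rho_2)\|_\infty\le\Bigl(\frac1{1-\beta}+\frac1{\beta-1/r}\Bigr)|\Gamma|^{\beta-1/r}\,\|f\|_r\,\D(\rho_1,\rho_2)^\beta .
\end{equation}
\end{theorem}

The second is stated in the norms of \cite[Theorem 4.1]{BLS}. Its constants involve only a lower bound on the log-conductivity.

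\begin{theorem}[Stability for Bounded Coefficients]\label{thm:bounded}
Let $\sigma\in\{0,1/4,1/2\}$, $\beta>\sigma$ and $f\in L^2(\Gamma)$. There is $c=c(\beta,\sigma,\kappa,\Gamma)$ such that, for all $M\ge0$ and all $u_1,u_2\in L^\infty(\Gamma)$ with $u_1,u_2\ge-M$,
\begin{align}
\|\F(\rho_{u_1})\|_{X_\sigma}&\le c\,e^{\sigma M}\|f\|_2,\label{eq:b1}\\
\|\F(\rho_{u_1})-\F(\rho_{u_2})\|_{X_\sigma}&\le c\,e^{\sigma M}\|f\|_2\,\|u_1-u_2\|_\infty .\label{eq:b2}
\end{align}
\end{theorem}

\begin{proposition}[Optimality]\label{prop:opt}\leavevmode
\begin{enumerate}
\item If $\Gamma$ is a tree and $\rho_1(\Gamma),\rho_2(\Gamma)\le b$, then \eqref{eq:lip} with $\beta=1$ has the converse
\[
\D(\rho_1,\rho_2)\le|E|\,(2+\kappa^2|\Gamma|b)^2\,\|\Lo_{\rho_1}^{-1}-\Lo_{\rho_2}^{-1}\|_{1\to\infty}.
\]
\item On every $\Gamma$, the exponent of $\D$ in \eqref{eq:holder} cannot be increased.
\item On every $\Gamma$, the factor $e^{\sigma M}$ cannot be replaced by $o(e^{\sigma M})$, as $M\to\infty$, in \eqref{eq:b1} or in \eqref{eq:b2}. Moreover, \eqref{eq:b1} fails for $\sigma=1/4$, $\beta\le1/4$ and for $\sigma=1/2$, $\beta<1/2$.
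\end{enumerate}
\end{proposition}

We can now state the well-posedness theorem. We write $\bar f$ for the constant function equal to the mean of $f$ over $\Gamma$.

\begin{theorem}[Well-posedness down to the Critical Prior]\label{thm:main}
Suppose that $\alpha>1/4$, or that $\alpha=1/4$ and $a_->1/(4\pi^2)$. Take the standard choice of $c_N$, and let Data Assumption~\ref{DA} hold.

\smallskip\noindent
\textbf{(i) Well-definedness.} For every $y\in\R^m$, \eqref{eq:post} defines a probability measure equivalent to $\mu_0$.

\smallskip\noindent
\textbf{(ii) Stability with respect to the data.} There is a constant $c$ such that, for all $y,y'\in\R^m$,
\begin{equation}\label{eq:loc}
d_H(\mu^y,\mu^{y'})\le c\,(1+\|y\|+\|y'\|)\,\|y-y'\| .
\end{equation}
In case {\rm(A)} with $f\in L^\infty(\Gamma)$,
\begin{equation}\label{eq:glob}
d_H(\mu^y,\mu^{y'})\le\frac{\|f\|_\infty\,\|\Sigma^{-1/2}\Q\|_{C(\Gamma)\to\R^m}}{\sqrt8\,\kappa^{2\beta}}\,\|\Sigma^{-1/2}(y-y')\| .
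\end{equation}
Both bounds also hold for $\mu_N^y$, with constants independent of $N$.

\smallskip\noindent
\textbf{(iii) Convergence of truncations.} As $N\to\infty$, $d_H(\mu_N^y,\mu^y)\to0$ uniformly on bounded sets of data.

\smallskip\noindent
\textbf{(iv) The data are informative.} In case {\rm(A)}, suppose that $f\in C(\Gamma)$ and $\Q f\ne\Q\bar f$. Then $\mu^y\ne\mu_0$ for all $y$ outside an affine hyperplane.
\end{theorem}

For $\alpha>3/4$ we have $\mu_0(H^1(\Gamma))=1$, so parts (i) and (ii) contain \cite[Theorem 4.7]{BLS}. The next theorem shows that the combination of (iii) and (iv) is lost for rougher priors.

\begin{theorem}[Collapse of the Posterior]\label{thm:collapse}
Let $\beta>0$ and $f\in C(\Gamma)$, let the $l_j$ be bounded linear functionals on $C(\Gamma)$, and let $y\in\R^m$.

\smallskip\noindent
\textbf{(i)} Let $0<\alpha<1/4$. Let $(c_N)$ be any renormalization such that, for some $K>0$ and all large $N$,
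\begin{equation}\label{eq:poly}
\text{$c_N$ oscillates by at most $1$ on every interval of length at most $N^{-K}$.}
\end{equation}
Then $\mu_N^y(S)\to\mu_0(S)$ for every measurable set $S$.

\smallskip\noindent
\textbf{(ii)} Let $\alpha=1/4$, $a_+<1/(4\pi^2)$ and $c_N=v_N/2$. Then $d_H(\mu_N^y,\mu_0)\to0$.
\end{theorem}

Condition \eqref{eq:poly} places no restriction on the size of $c_N$. It holds for $c_N=b_N+\theta v_N$ with arbitrary constants $b_N$ and fixed $\theta\in\R$, because Lemma~\ref{lem:spec} gives $|v_N(x)-v_N(z)|\le CN^{3/2}\dist(x,z)^{1/2}$.

We prove Theorem~\ref{thm:main}(i)--(iii) here. Once the forward models are known to converge, the argument is a general one, in the spirit of \cite{Latz,Sprungk}. Part (iv) and Theorem~\ref{thm:collapse} are proved in Subsection~\ref{ssec:collapse}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(iii)]
Apply Theorem~\ref{thm:forward} in case (A) and Theorem~\ref{thm:bounded} in case (B). They show that $\G_N$ is a continuous function of $\xi_1,\dots,\xi_N$ and, by Proposition~\ref{prop:prior}, that $\G_N\to\G$ almost surely. Thus $\G$ is measurable and almost surely finite. Hence $0<e^{-\Phi}\le1$ almost surely, which gives (i).

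Put $g=\Sigma^{-1/2}\G$, $g_N=\Sigma^{-1/2}\G_N$, $w=\Sigma^{-1/2}y$ and $w'=\Sigma^{-1/2}y'$. Choose $B$ such that $\sup_N\|g_N\|\le B$ with probability at least $1/2$. Then
\begin{equation}\label{eq:Z}
Z(y)\ge\tfrac12\exp\bigl(-\tfrac12(\|w\|+B)^2\bigr).
\end{equation}
The function $\Lambda(w)=\log\Ex\exp(w\cdot g-\|g\|^2/2)$ is smooth, and its Hessian is the covariance of $g$ under $\mu^y$. By Taylor's formula,
\[
d_H(\mu^y,\mu^{y'})^2=1-\exp\Bigl(\Lambda\bigl(\tfrac{w+w'}2\bigr)-\tfrac12\Lambda(w)-\tfrac12\Lambda(w')\Bigr)\le\tfrac18\|w-w'\|^2\sup_{[w,w']}\|\nabla^2\Lambda\| .
\]
If $f$ is bounded, then $\|\F(\rho)\|_\infty\le\kappa^{-2\beta}\|f\|_\infty$ for every $\rho$, and \eqref{eq:glob} follows. In general, Jensen's inequality gives
\[
\|\nabla^2\Lambda(w)\|\le\int\|g-w\|^2\,d\mu^y\le2\log\int e^{\Phi}\,d\mu^y=2\log\frac1{Z(y)},
\]
and \eqref{eq:Z} yields \eqref{eq:loc}. The same argument, with the same $B$, applies to $g_N$. This proves (ii).

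For (iii), note that $g\mapsto e^{-\|w-g\|^2/4}$ is $1$-Lipschitz with values in $[0,1]$. Nonzero vectors in a normed space satisfy $\bigl\|a/\|a\|-b/\|b\|\bigr\|\le2\|a-b\|/\|a\|$. Applying this in $L^2(\mu_0)$, we get
\begin{equation}\label{eq:trunc}
d_H(\mu_N^y,\mu^y)^2\le\frac2{Z(y)}\,\Ex\min\{1,\|g_N-g\|^2\}.
\end{equation}
Dominated convergence and \eqref{eq:Z} finish the proof.
\end{proof}

\subsection{Stability of the Forward Map}\label{ssec:forward}

In this subsection a subscript $i\in\{1,2\}$ stands for $\rho_i$, and $\D=\D(\rho_1,\rho_2)$.

\subsubsection{Elliptic Problem}

The usual energy argument is unavailable, since $H_{\rho_1}$ and $H_{\rho_2}$ share only the constants when the resistances are mutually singular. We use instead that fluxes have bounded variation, so that each Green function can be tested against the other.

\begin{lemma}\label{lem:green}
For every $\lambda>0$ and $x,z\in\Gamma$, we have $|G_1^\lambda(x,z)-G_2^\lambda(x,z)|\le3\D$.
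\end{lemma}

\begin{proof}
Let $g_1=G_1^\lambda(x,\cdot)$ and $g_2=G_2^\lambda(z,\cdot)$, with fluxes $q_i=\partial_{\rho_i}g_i$. For $\phi\in C(\Gamma)$ define
\[
\mathcal B(\phi):=\sum_{e\in E}\Bigl(q_1(\ell_e-)\phi(\ell_e)-q_1(0+)\phi(0)-\int_{(0,\ell_e)}\phi\,dq_1\Bigr).
\]
By Proposition~\ref{prop:L}, $\mathcal B$ is continuous on $C(\Gamma)$. If $\phi$ also has bounded variation, integration by parts gives $\mathcal B(\phi)=\sum_e\int_eq_1\,d\phi$. Thus \eqref{eq:green} says that $\mathcal B(\phi)+\lambda\langle g_1,\phi\rangle_{L^2}=\phi(x)$ for $\phi\in H_{\rho_1}$. By density this holds for all $\phi\in C(\Gamma)$. Taking $\phi=g_2$, and then exchanging the roles of the two resistances, we obtain
\[
\int_\Gamma q_1q_2\,d\rho_2+\lambda\langle g_1,g_2\rangle_{L^2}=G_2^\lambda(z,x),\qquad
\int_\Gamma q_1q_2\,d\rho_1+\lambda\langle g_1,g_2\rangle_{L^2}=G_1^\lambda(x,z).
\]
Therefore
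\[
G_1^\lambda(x,z)-G_2^\lambda(x,z)=\int_\Gamma q_1q_2\,d(\rho_1-\rho_2).
\]
On an edge $e$, the product $h=q_1q_2$ satisfies $|h|\le1$ and has variation at most $4$. The continuous function $t\mapsto(\rho_1-\rho_2)([0,t])$ has oscillation $\D_e:=\sup_{I\subset e}|\rho_1(I)-\rho_2(I)|$. Subtracting a constant gives a function $W$ with $|W|\le\D_e/2$. Integration by parts yields $|\int_eh\,dW|\le(1+1+4)\D_e/2$. It remains to sum over the edges.
\end{proof}

With $\lambda=\kappa^2$, the lemma proves \eqref{eq:lip} for $\beta=1$.

\subsubsection{Fractional Elliptic Problem}

Because Lemma~\ref{lem:green} is uniform in $\lambda$, it can be integrated against \eqref{eq:bala}. No comparison of eigenfunctions is needed.

\begin{proof}[Proof of Theorem~\ref{thm:forward} for $\beta\ne1$]
Let $\beta=1+\theta$ with $0<\theta<1$. By \eqref{eq:bala},
\[
\Lo_i^{-\beta}=\frac{\sin\pi\theta}\pi\int_0^\infty t^{-\theta}S_i(t)\,dt,\qquad S_i(t):=R_i^{\kappa^2}R_i^{\kappa^2+t}=\frac{R_i^{\kappa^2}-R_i^{\kappa^2+t}}t .
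\]
Apply Lemma~\ref{lem:green} to both expressions for $S_i(t)$. In the first one, use that $\lambda R_i^\lambda$ is a contraction on $L^1$ and on $L^\infty$. This gives $\|S_1(t)-S_2(t)\|_{1\to\infty}\le6\D\min\{\kappa^{-2},t^{-1}\}$. Since $\sin\pi\theta\le4\theta(1-\theta)$,
\[
\|\Lo_1^{-\beta}-\Lo_2^{-\beta}\|_{1\to\infty}\le6\D\kappa^{-2\theta}\frac{\sin\pi\theta}{\pi\theta(1-\theta)}\le8\kappa^{2-2\beta}\D .
\]
The identity
\[
\Lo_1^{-\beta-1}-\Lo_2^{-\beta-1}=\Lo_1^{-\beta}(\Lo_1^{-1}-\Lo_2^{-1})+(\Lo_1^{-\beta}-\Lo_2^{-\beta})\Lo_2^{-1}
\]
shows that passing from $\beta$ to $\beta+1$ increases the numerical constant by at most $3$. Hence \eqref{eq:lip} holds for all $\beta\ge1$.

Now let $\beta<1$ and $\D>0$. The function $G_1^\lambda(x,\cdot)-G_2^\lambda(x,\cdot)$ is bounded by $3\D$ and has $L^1$ norm at most $2/\lambda$. H\"older's inequality gives
\[
\|R_1^{\kappa^2+t}-R_2^{\kappa^2+t}\|_{r\to\infty}\le3\min\bigl\{\D\,|\Gamma|^{1-1/r},\ \D^{1/r}t^{1/r-1}\bigr\}.
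\]
Insert this in \eqref{eq:bala} and split the integral at $t=1/(|\Gamma|\D)$. The result is \eqref{eq:holder} with the additional factor $3\sin(\pi\beta)/\pi\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $\rho_i=\rho_{u_i}$ and $\delta=\|u_1-u_2\|_\infty$. For $\delta>1$, \eqref{eq:b2} follows from \eqref{eq:b1}, so we assume $\delta\le1$. For $\lambda\ge\kappa^2$ set $[\phi]_i^2=\En_i(\phi)+\lambda\|\phi\|_2^2$. Then $\|\phi\|_2\le\lambda^{-1/2}[\phi]_i$ and $\|\phi\|_{H^1}\le ce^{M/2}[\phi]_i$. With \eqref{eq:GN}, this gives
\[
\|\phi\|_{X_\sigma}\le c\,e^{\sigma M}\lambda^{\sigma-1/2}[\phi]_i,\qquad\sigma\in\{0,1/4,1/2\}.
\]
Let $h\in L^2(\Gamma)$, $p_i=R_i^\lambda h$ and $w=p_1-p_2$. Testing with $p_i$ gives $[p_i]_i\le\lambda^{-1/2}\|h\|_2$. Since $|e^{u_1}-e^{u_2}|\le2\delta e^{(u_1+u_2)/2}$, subtracting the weak formulations gives
\[
[w]_1^2=\int_\Gamma(e^{u_2}-e^{u_1})\,p_2'w'\,dx\le2\delta\,[p_2]_2\,[w]_1 .
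\]
Consequently,
\[
\|R_i^\lambda\|_{L^2\to X_\sigma}\le c\,e^{\sigma M}\lambda^{\sigma-1},\qquad
\|R_1^\lambda-R_2^\lambda\|_{L^2\to X_\sigma}\le c\,\delta\,e^{\sigma M}\lambda^{\sigma-1}.
\]
This proves the theorem for $\beta=1$ and, by \eqref{eq:bala}, for $\sigma<\beta<1$. For $\beta>1$, put $n=\lceil\beta\rceil$ and $S_i=\Lo_i^{-\beta/n}$, and note that $\beta/n\in(1/2,1]$. We have $\Lo_i^{-\beta}=S_i^n$ and $S_1^n-S_2^n=\sum_{k=0}^{n-1}S_1^k(S_1-S_2)S_2^{n-1-k}$. In each product, estimate the leftmost factor from $L^2$ to $X_\sigma$ and the others from $L^2$ to $L^2$. The latter bounds do not involve $M$, so $e^{\sigma M}$ appears only once.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
(1) Let $I=[x,z]$ be an interval. Since $\Gamma$ is a tree, there is $p_i\in H_{\rho_i}$ with $p_i(x)=0$ and $\partial_{\rho_i}p_i=\mathbf 1_I$, and it satisfies $0\le p_i\le b$. Let $m_i$ be the measure $\delta_z-\delta_x$ plus the measure with density $\kappa^2p_i$. Then $\En_i(p_i,\phi)+\kappa^2\langle p_i,\phi\rangle_{L^2}=\int\phi\,dm_i$ on $H_{\rho_i}$, so $p_i=\int G_i^{\kappa^2}(\cdot,x')\,m_i(dx')$. Hence
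\[
\iint(G_1^{\kappa^2}-G_2^{\kappa^2})\,dm_1\,dm_2=\int p_1\,dm_2-\int p_2\,dm_1=\rho_1(I)-\rho_2(I).
\]
Each $m_i$ has total variation at most $2+\kappa^2|\Gamma|b$, and the claim follows.

(2) Let $(\tau_j,\phi_j)$ be the orthonormal eigenpairs of the Kirchhoff Laplacian $-\Delta$. Take $f=\phi_j$ with $\tau_j>0$, $\rho_1=2\eps\,dx$ and $\rho_2=\eps\,dx$. Then $\D=\eps|\Gamma|$, while $\eps^{-\beta}(\F(\rho_1)-\F(\rho_2))\to(2^\beta-1)\tau_j^{-\beta}f$ as $\eps\to0$.

(3) Take $u_1=-M$ and $u_2=1-M$. The operators $\Lo_1^{-\beta}$ and $\Lo_1^{-\beta}-\Lo_2^{-\beta}$ multiply $\phi_j$ by $b_j=h(e^{-M}\tau_j)$, where $h(t)$ is $(\kappa^2+t)^{-\beta}$ or $(\kappa^2+t)^{-\beta}-(\kappa^2+et)^{-\beta}$, respectively. Any such multiplier $S$ satisfies
\[
\|S\|_{L^2\to L^2}\ge\sup_jb_j,\qquad\|S\|_{L^2\to H^1}\ge\sup_jb_j\tau_j^{1/2},\qquad\|S\|_{2\to\infty}^2\ge\sup_x\sum_jb_j^2\phi_j(x)^2\ge\frac1{|\Gamma|}\sum_jb_j^2 .
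\]
Both functions $h$ are bounded below on $[1,4]$. By Weyl's law $\tau_j\sim(\pi j/|\Gamma|)^2$, at least $ce^{M/2}$ eigenvalues lie in $[e^M,4e^M]$ for large $M$. The three norms are therefore at least $c$, $ce^{M/2}$ and $ce^{M/4}$. For $S=\Lo_1^{-\beta}$, the second lower bound is infinite if $\beta<1/2$ and the third is infinite if $\beta\le1/4$.
\end{proof}

\subsection{Degenerate Resistances and Collapse of the Posterior}\label{ssec:collapse}

For $\alpha<1/4$, we will show that each fixed interval behaves, with high probability, either as a perfect conductor or as a perfect insulator. The solution depends only on which of the two occurs, and finitely many coefficients of $u$ cannot change that.

Throughout, $f\in C(\Gamma)$ has modulus of continuity $\omega$, and $T_\rho^\lambda:=\lambda R_\rho^\lambda$. Given $\rho\in\M$, we call an interval $I=[t_0,t_1]$
\[
\text{\emph{$\eps$-conducting} if }\ \rho(I)\le\eps,\qquad
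\text{\emph{$\eps$-insulating} if }\ \int_I\min\{t-t_0,\,t_1-t\}\,d\rho(t)\ge1/\eps .
\]

\begin{lemma}\label{lem:reduce}
For every $\tau>0$ there are finitely many $\lambda_i>0$ and $b_i\in\R$ such that $|\sum_ib_i-1|\le\tau$ and
\[
\Bigl\|\kappa^{2\beta}\F(\rho)-\sum_ib_iT_\rho^{\lambda_i}f\Bigr\|_\infty\le\tau\|f\|_\infty\qquad\text{for all }\rho\in\M .
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem and uniqueness of the Laplace transform, the functions $\lambda e^{-\lambda t}$ span a dense subspace of $L^1(0,\infty)$. Approximate $k_\beta$ within $\tau$ in \eqref{eq:gamma}, and use that $e^{-tA_\rho}$ is a contraction on $L^\infty$.
\end{proof}

For $x\in\Gamma$ and all small $\ell>0$, the closed ball of radius $\ell$ about $x$ is a union of intervals of length $\ell$ that meet only at $x$. We call them the \emph{arms} of the ball.

\begin{lemma}\label{lem:barrier}
If all arms are $\eps$-insulating, then $|T_\rho^\lambda f(x)-f(x)|\le\omega(\ell)+2\eps\|f\|_\infty/\lambda$.
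\end{lemma}

\begin{proof}
Parametrize each arm by the distance $t$ from $x$. Let $\chi(t)=\min\{1,\eps\int_0^ts\,d\rho(s)\}$ on the arms and $\chi=1$ elsewhere. On the $i$th arm, $\chi$ first reaches $1$ at some $t_i\le\ell$. Thus $\chi\in H_\rho$ and $\chi(x)=0$. With $g=G_\rho^\lambda(x,\cdot)$, equation \eqref{eq:green} gives
\[
\lambda\int_\Gamma g\chi\,dz=-\eps\sum_i\int_0^{t_i}t\,dg(t)=\eps\sum_i\Bigl(\int_0^{t_i}g\,dt-t_ig(t_i)\Bigr)\le\frac\eps\lambda .
\]
So the probability measure $\lambda g\,dz$ gives mass at most $\eps/\lambda$ to the complement of the ball.
\end{proof}

Two resistances \emph{$\eps$-agree} on an interval if it is $\eps$-conducting for both or $\eps$-insulating for both.

\begin{lemma}\label{lem:pattern}
Let $x\in\Gamma$, $\lambda>0$ and $\tau>0$. There are $\eps>0$ and a finite family of intervals such that $|T_\rho^\lambda f(x)-T_{\rho'}^\lambda f(x)|\le\tau$ whenever $\rho,\rho'\in\M$ $\eps$-agree on every interval of the family.
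\end{lemma}

\begin{proof}
Here $C$ depends only on $\Gamma$, $f$ and $\lambda$. Write $T=T_\rho^\lambda$ and $T'=T_{\rho'}^\lambda$.

\emph{Step 1: an estimate in $L^2$.} Partition the edges into a total of $n$ intervals, called cells, of length at most $\delta<1$. Suppose that $\rho$ and $\rho'$ $\eps$-agree on every cell, with $\eps<1$. An insulating cell has resistance at least $1/\eps$, so no cell is of both types. A \emph{cluster} is a connected component of the union of the conducting cells and all cell endpoints; it may be a single point. Let $\Pi$ be the orthogonal projection in $L^2(\Gamma)$ that averages a function over each cluster of positive length and leaves it unchanged on insulating cells. It is the same for $\rho$ and $\rho'$. We claim that
\begin{equation}\label{eq:proj}
\|Tf-\Pi f\|_2\le C\bigl(\omega(2\sqrt\delta)+\delta^{1/4}+\sqrt{n\eps}\bigr).
\end{equation}

A cluster has resistance at most $n\eps$, so $\|\phi-\Pi\phi\|_2^2\le|\Gamma|n\eps\,\En_\rho(\phi)$ for all $\phi\in H_\rho$. The spectral theorem gives $\En_\rho(Th)\le\lambda\|h\|_2^2$. Hence, in operator norm on $L^2$,
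\begin{equation}\label{eq:high}
\|T(1-\Pi)\|=\|(1-\Pi)T\|\le C\sqrt{n\eps}.
\end{equation}

Now define a particular $\phi\in H_\rho$. On each cluster it equals the mean of $f$, or the value of $f$ if the cluster is a point. On each insulating cell it is affine in the resistance coordinate. Then $\En_\rho(\phi)\le4n\eps\|f\|_\infty^2$, and the spectral theorem gives
\begin{equation}\label{eq:low}
\|T\phi-\phi\|_2^2\le\En_\rho(\phi)/\lambda\le Cn\eps .
\end{equation}
On clusters, $\phi=\Pi f$. On an insulating cell whose endpoints both lie in clusters of length at most $\sqrt\delta$, we have $|\phi-f|\le\omega(2\sqrt\delta)$. There are at most $|\Gamma|/\sqrt\delta$ longer clusters. Each of them, being connected, touches at most two insulating cells in any edge. The remaining insulating cells thus have total length at most $2|E||\Gamma|\sqrt\delta$, and on them $|\phi-f|\le2\|f\|_\infty$. Therefore
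\begin{equation}\label{eq:approx}
\|\phi-\Pi f\|_2\le C\bigl(\omega(2\sqrt\delta)+\delta^{1/4}\bigr).
\end{equation}
Since $\|T-1\|\le1$ and
\[
Tf-\Pi f=T(1-\Pi)f+(T-1)(\Pi f-\phi)+(T-1)\phi,
\]
the bounds \eqref{eq:high}--\eqref{eq:approx} prove \eqref{eq:proj}. The same estimate holds for $T'$.

\emph{Step 2: the value at $x$.} Let the family consist of the cells and of the arms of the ball of radius $\ell$ about $x$. If all arms are insulating, Lemma~\ref{lem:barrier} gives $|Tf(x)-T'f(x)|\le2\omega(\ell)+C\eps$. Otherwise some arm is conducting for both resistances. By Proposition~\ref{prop:L}, $Tf$ and $T'f$ oscillate by at most $C\eps$ on that arm. Averaging over it and using \eqref{eq:proj}, we get
\[
|Tf(x)-T'f(x)|\le C\eps+C\ell^{-1/2}\bigl(\omega(2\sqrt\delta)+\delta^{1/4}+\sqrt{n\eps}\bigr).
\]
Choose first $\ell$, then $\delta$ and the partition, and finally $\eps$, so that both bounds are at most $\tau$.
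\end{proof}

The probabilistic input is Nazarov's anti-concentration inequality \cite{Nazarov}, in the form of \cite[Theorem 1]{CCK}. If $(Y_1,\dots,Y_n)$ is a centered Gaussian vector with all variances at least $v>0$, then for every $b\in\R^n$ and $t>0$,
\begin{equation}\label{eq:nazarov}
\mathbb P\Bigl(\bigl|\max_i(Y_i-b_i)\bigr|\le t\Bigr)\le\frac{2t}{\sqrt v}\bigl(\sqrt{2\log n}+2\bigr).
\end{equation}
Its uniformity in $b$ is what allows renormalizations of any size.

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
(i) Fix $k$. For $N>k$, the resistance $\tilde\rho^N:=e^{u^k}\rho^N$ is independent of $\xi_1,\dots,\xi_k$.

\emph{Step 1: for every interval $I$ and $\eps>0$, the probability that $\rho^N$ and $\tilde\rho^N$ $\eps$-agree on $I$ tends to one.} We may assume $K\ge4$. Since $\Ex\|u^N\|_{H^1}^2\le CN^3$, the event $\|u^N\|_{H^1}\le N^2$ has probability tending to one. On this event, \eqref{eq:GN} and \eqref{eq:poly} show that $w_N:=-u^N-c_N$ oscillates by at most $2$ on intervals of length at most $N^{-K}$.

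For large $N$, divide $I$ into pieces of length between $N^{-K}/2$ and $N^{-K}$. Let $m_N$ be the maximum of $w_N$ over their midpoints. By \eqref{eq:nazarov} and Proposition~\ref{prop:prior}(4),
\[
\mu_0\bigl(|m_N|\le\log^2N\bigr)\le C(\log N)^{5/2}N^{2\alpha-1/2}\longrightarrow0 .
\]
So, with probability tending to one, one of the following holds, according to the sign of $m_N$:
\[
\rho^N(I)\le|I|\,e^{2-\log^2N},\qquad\text{or}\qquad
\int_I\min\{t-t_0,t_1-t\}\,d\rho^N\ge\frac{e^{\log^2N-2}}{16N^{2K}} .
\]
Here $I=[t_0,t_1]$, and the second bound comes from the piece where the maximum is attained. The first bound tends to $0$ and the second to $\infty$. Passing to $\tilde\rho^N$ changes them by at most the factor $\exp\|u^k\|_\infty$, which is finite and does not depend on $N$. This proves Step 1.

\emph{Step 2: the posterior.} By Step 1 and Lemmas~\ref{lem:pattern} and~\ref{lem:reduce}, $\F(\rho^N)(x)-\F(\tilde\rho^N)(x)\to0$ in probability for each $x\in\Gamma$. Both terms are bounded by $\kappa^{-2\beta}\|f\|_\infty$, and each $l_j$ is a finite signed measure. With $\tilde\G_N=\Q\F(\tilde\rho^N)$, Fubini's theorem and dominated convergence give $\Ex\|\G_N-\tilde\G_N\|\to0$.

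Let $\pi_N$ and $\tilde\pi_N$ be the $\mu_0$-densities of the posteriors defined by $\G_N$ and $\tilde\G_N$. The forward models are uniformly bounded. Hence the densities are bounded uniformly in $N$, and $\Ex|\pi_N-\tilde\pi_N|\to0$. If $S$ depends only on $\xi_1,\dots,\xi_k$, independence gives $\Ex[\tilde\pi_N\mathbf 1_S]=\mu_0(S)$, and so $\mu_N^y(S)\to\mu_0(S)$. Every measurable set can be approximated in $\mu_0$-measure by such sets, with $k$ arbitrary. The uniform bound on $\pi_N$ therefore extends the convergence to all measurable $S$.

(ii) The function $T_\rho^\lambda f$ has the same mean as $f$, and its oscillation is at most $\lambda\|f\|_1\rho(\Gamma)$. By Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:short}
\|\kappa^{2\beta}\F(\rho)-\bar f\|_\infty\to0\qquad\text{as }\rho(\Gamma)\to0 .
\end{equation}
By Proposition~\ref{prop:prior}(3), $\G_N$ converges in probability to the constant $\kappa^{-2\beta}\Q\bar f$. The posterior for a constant forward model is $\mu_0$, so \eqref{eq:trunc}, applied to that model, gives the claim.
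\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
The eigenfunction expansion of a constant converges in $H^1(\Gamma)$, hence uniformly. So some finite linear combination $h$ of the $\psi_j$ satisfies $h\ge1$. Suppose that $\G$ is almost surely constant. Translation by $nh$ preserves the null sets of $\mu_0$. By \eqref{eq:shift}, there is then $\rho\in\M$ for which $\Q\F(e^{-nh}\rho)$ does not depend on $n\in\mathbb Z$.

As $n\to+\infty$, \eqref{eq:short} gives $\kappa^{2\beta}\F(e^{-nh}\rho)\to\bar f$ uniformly. As $n\to-\infty$, each fixed interval is eventually $\eps$-insulating, for every $\eps>0$. Lemmas~\ref{lem:barrier} and~\ref{lem:reduce} then give $\kappa^{2\beta}\F(e^{-nh}\rho)\to f$ pointwise and boundedly. Hence $\Q f=\Q\bar f$, contrary to the assumption.

The support of the law of $\G$ therefore contains two distinct points. If $\mu^y=\mu_0$, then $\Phi(\cdot\,;y)$ is almost surely constant, so $y$ is equidistant from these points in the norm $\|\Sigma^{-1/2}\cdot\|$. This confines $y$ to an affine hyperplane.
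\end{proof}

\section{Conclusions}\label{sec:conclusions}

On a compact metric graph, the solution of the (fractional) elliptic equation is a uniformly continuous function of the resistance in the metric $\D$, for every admissible source. This carries Bayesian well-posedness to the log-correlated prior $\alpha=1/4$ in the subcritical regime. Below that order, and under the hypotheses of Theorem~\ref{thm:collapse}, refining the spectral truncation removes the influence of the data on every fixed event.

Some cases remain open. (1) At $\alpha=1/4$ we have not treated $a_-\le1/(4\pi^2)\le a_+$, and for $a_+<1/(4\pi^2)$ we have considered only the Wick renormalization. Other renormalizations may lead to critical or atomic chaos. (2) We have not decided whether \eqref{eq:b2} holds in $H^1(\Gamma)$ at the endpoint $\beta=1/2$. (3) Theorem~\ref{thm:forward} and \eqref{eq:trunc} reduce convergence rates for the posterior to rates for $\D(\rho^N,\rho^\infty)$, which we have not determined.

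\appendix
\section{Estimates for the Prior}\label{app}

This appendix proves Proposition~\ref{prop:prior}. Constants may depend on $\Gamma$, $\alpha$, $a_\pm$ and $\kappa_\pm$.

\subsection{Spectral Sums}

\begin{lemma}\label{lem:spec}
For all $x,z\in\Gamma$ and $N\ge1$,
\[
\sum_{j\le N}\psi_j(x)^2\le CN,\qquad\sum_{j\le N}|\psi_j(x)-\psi_j(z)|^2\le CN^2\dist(x,z).
\]
For large $N$, also $\sum_{j\le N}\psi_j(x)^2\ge cN$ for all $x$. If $b_j=O(j^{-\theta})$ with $\theta>1/2$, then $\sum_jb_j\xi_j\psi_j$ converges uniformly, almost surely.
\end{lemma}

\begin{proof}
Let $P_N$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_N$. Functions $\phi$ in this span satisfy $\|\phi\|_{H^1}\le CN\|\phi\|_2$. The two sums are the suprema of $\phi(x)^2$ and $|\phi(x)-\phi(z)|^2$ over such $\phi$ with $\|\phi\|_2=1$. The upper bounds therefore follow from \eqref{eq:GN}.

For the lower bound, let $\phi=(1-\dist(x,\cdot)/\delta)_+$ with $\delta\le1$. Then $\|\phi\|_2^2\le C\delta$ and $\|\phi\|_{H^1}^2\le C/\delta$. The remainder $w=\phi-P_N\phi$ satisfies $\|w\|_{H^1}\le C\|\phi\|_{H^1}$ and $\|w\|_2\le CN^{-1}\|\phi\|_{H^1}$. By \eqref{eq:GN}, $\|w\|_\infty^2\le C/(N\delta)$, which is at most $1/4$ if $\delta=C'/N$ with $C'$ large. Hence
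\[
\tfrac14\le(P_N\phi)(x)^2\le\|\phi\|_2^2\sum_{j\le N}\psi_j(x)^2\le\frac CN\sum_{j\le N}\psi_j(x)^2 .
\]

Finally, functions in the range of $P_N$ satisfy $|\phi(x)-\phi(z)|\le CN\dist(x,z)^{1/2}\|\phi\|_\infty$. Their supremum norm is thus at most twice their maximum modulus on a fixed net of $CN^2$ points. The block of the series with $2^{k-1}<j\le2^k$ has pointwise variance $O(2^{k(1-2\theta)})$. Its expected supremum norm is therefore $O(\sqrt k\,2^{k(1/2-\theta)})$. By L\'evy's maximal inequality, the same bound holds for the largest norm of a partial sum within the block. These bounds are summable in $k$.
\end{proof}

Part 1 of Proposition~\ref{prop:prior} follows with $b_j=\nu_j^{-\alpha}$. Part 4 follows from $v_N(x)\ge\nu_N^{-2\alpha}\sum_{j\le N}\psi_j(x)^2$.

\subsection{Covariance of the Critical Prior}

From now on $\alpha=1/4$. For $s\ge0$, let $g_s$ be the Green function of $\Lo_{\rm ref}+s^2$. It is the reproducing kernel of $H^1(\Gamma)$ for the quadratic form $Q_s(\phi)=\int(a_{\rm ref}|\phi'|^2+(\kappa_{\rm ref}^2+s^2)\phi^2)\,dx$, so $g_s(x,x)=\sup_{\phi\neq0}\phi(x)^2/Q_s(\phi)$. Define
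\[
K_T(x,z):=\frac2\pi\int_0^Tg_s(x,z)\,ds=\sum_jb_j(T)^2\psi_j(x)\psi_j(z),\qquad b_j(T):=\Bigl(\frac2{\pi\sqrt{\nu_j}}\arctan\frac T{\sqrt{\nu_j}}\Bigr)^{1/2}.
\]
Note that $b_j(T)^2\le T/\nu_j$, and that $b_j(T)\uparrow\nu_j^{-1/4}$ as $T\to\infty$. Put $\gamma_\pm^2:=1/(\pi\sqrt{a_\pm})$. Then $a_->a_*$ means $\gamma_-^2<2$, and $a_+<a_*$ means $\gamma_+^2>2$. For $0<\ell\le1$, let $U_\ell$ be the set of points at distance at least $\ell$ from every vertex.

\begin{lemma}\label{lem:cov}
Let $x\in U_\ell$ and $0<\dist(x,z)\le1$. For all $T>0$ and $N\ge1$,
\[
K_T(x,z)\le\gamma_-^2\log\frac1{\dist(x,z)}+C_\ell,\qquad v_N(x)\ge\gamma_+^2\log N-C_\ell .
\]
\end{lemma}

\begin{proof}
Let $g=g_s(x,\cdot)$ and $\lambda=\kappa_-^2+s^2$. As in Proposition~\ref{prop:L}, $g\ge0$ and $\lambda\int g\le1$. Let $0<\tau<g(z)$, and let $O$ be the component of $\{g>\tau\}$ that contains $z$. Then $x\in O$; otherwise, testing the equation for $g$ with $(g-\tau)\mathbf 1_O$ would equate a positive number to zero. Thus $g(x)>\tau$, and $O$ has length at least $\dist(x,z)$. It follows that
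\begin{equation}\label{eq:off}
g_s(x,z)\le\min\Bigl\{g_s(x,x),\ \frac1{s^2\dist(x,z)}\Bigr\}.
\end{equation}
On each of the two intervals $J$ of length $\ell$ adjacent to $x$, we have $\phi(x)^2\le\ell^{-1}\int_J\phi^2+2\int_J|\phi\phi'|$. Add the two inequalities and use $2|\phi\phi'|\le(a_-|\phi'|^2+\lambda\phi^2)/\sqrt{a_-\lambda}$. This gives
\[
g_s(x,x)\le\frac1{2\sqrt{a_-\lambda}}+\frac1{2\ell\lambda}.
\]
The upper bound on $K_T$ follows by integrating \eqref{eq:off}, with the first term of the minimum for $s\le1/\dist(x,z)$ and the second for larger $s$.

For the lower bound, let now $\lambda=\kappa_+^2+s^2$ and $k=\sqrt{\lambda/a_+}$. The test function $\phi=\sinh(k(\ell-\dist(x,\cdot))_+)$ gives $g_s(x,x)\ge\tanh(k\ell)/(2\sqrt{a_+\lambda})$. Hence $K_N(x,x)\ge\gamma_+^2\log N-C_\ell$. On the other hand, summing Lemma~\ref{lem:spec} over dyadic blocks gives
\[
K_N(x,x)\le v_N(x)+N\sum_{j>N}\psi_j(x)^2/\nu_j\le v_N(x)+C .\qedhere
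\]
\end{proof}

\subsection{Convergence and Degeneracy of the Resistance}

We use the following standard moment bound. Let $0<\gamma^2<2$ and $1<q<2/\gamma^2$. Let $X$ be a continuous centered Gaussian process on an interval $I$ of length at most $1$, with $\Ex X(s)X(t)\le\gamma^2\log(1/|s-t|)+c_0$ for $s\ne t$. Then
\begin{equation}\label{eq:moment}
\Ex\Bigl(\int_Ie^{X(t)-\frac12\Ex X(t)^2}dt\Bigr)^q\le C(\gamma,q,c_0)\,|I|^\zeta,\qquad\zeta:=1+(q-1)\Bigl(1-\frac{\gamma^2q}2\Bigr)>1 .
\end{equation}
Indeed, for a constant $L=L(\gamma,c_0)$, the kernel $\gamma^2\log_+(L/|s-t|)$ strictly dominates the covariance of $X$. It is an increasing limit of continuous covariances, and by compactness one of these already dominates. Kahane's convexity inequality \cite[Theorem 2.1]{RV} bounds the left side of \eqref{eq:moment} by the corresponding moment of the chaos with that kernel, which is estimated in \cite[Theorems 2.11 and 2.14]{RV}.

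\begin{proof}[Proof of Proposition~\ref{prop:prior}(2)]
Fix $1<q<2/\gamma_-^2$, and let $I\subset U_\ell$ be an interval of length at most $\ell$. By Lemma~\ref{lem:spec}, $X_T=-\sum_jb_j(T)\xi_j\psi_j$ is continuous. Its covariance is $K_T$, so by Lemma~\ref{lem:cov} it satisfies \eqref{eq:moment} uniformly in $T$. We pass to the spectral truncation by conditioning, as in \cite{Ber}. Conditioning the integral in \eqref{eq:moment} on $\xi_1,\dots,\xi_N$ replaces $X_T$ by its first $N$ terms, and it does not increase the $q$th moment. Letting $T\to\infty$ and using Fatou's lemma, we obtain
\begin{equation}\label{eq:Lq}
\sup_N\Ex\,\rho^N(I)^q\le C_\ell|I|^\zeta .
\end{equation}

Fix an edge $e$. For each $t$, the sequence $\rho^N([0,t])$ is a positive martingale with mean $t$. Almost surely, it converges to a finite limit $W(t)$ for all $t\in[0,\ell_e]$ with $t/\ell_e$ rational. Partition a fixed interval in the interior of $e$, using such points, with mesh $\delta$. By \eqref{eq:Lq}, the sum of the $q$th powers of the increments of $W$ has expectation $O(\delta^{\zeta-1})$, which tends to zero with $\delta$. Hence $W$ has almost surely no jump in the interior of $e$. Fatou's lemma gives $\Ex(W(t)-W(s))\le t-s$, which excludes jumps at the endpoints. So $W$ extends to a continuous nondecreasing function, and by monotonicity the convergence to $W$ is uniform. Thus $\rho^N$ converges in $\D$ to a finite measure $\rho^\infty$ without atoms.

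For $I$ as in \eqref{eq:Lq}, uniform integrability gives $\Ex\rho^\infty(I)=|I|>0$. The event $\{\liminf_N\rho^N(I)>0\}$ is a tail event for the $\xi_j$, so it has probability one. Every interval contains a member of a fixed countable family of such $I$. Therefore $\rho^\infty\in\M$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prior}(3)]
We use the classical size-biasing argument for multiplicative chaos; see \cite{RV}. Let $C_N$ be the covariance of $u^N$. Weighting $\mu_0$ by $e^{-u^N(x)-v_N(x)/2}$ shifts $u^N$ by $-C_N(x,\cdot)$. Hence
\[
\Ex\min\{1,\rho^N(\Gamma)\}=\int_\Gamma\Ex\min\{1,1/Y_N(x)\}\,dx,\qquad Y_N(x):=\int_\Gamma e^{-u^N(z)+C_N(x,z)-v_N(z)/2}\,dz .
\]
Summing Lemma~\ref{lem:spec} over dyadic blocks gives $v_N\le C\log N$ for $N\ge2$, and $\Ex(u^N(x)-u^N(z))^2\le CN\dist(x,z)$. Let $x$ be a point other than a vertex. For large $N$, let $J$ be an interval of length $1/N$ containing $x$. For $z\in J$,
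\[
C_N(x,z)-\tfrac12v_N(z)=\tfrac12v_N(x)-\tfrac12\Ex\bigl(u^N(x)-u^N(z)\bigr)^2\ge\tfrac12v_N(x)-C .
\]
Jensen's inequality on $J$ and Lemma~\ref{lem:cov} now give
\[
\log Y_N(x)\ge\Bigl(\frac{\gamma_+^2}2-1\Bigr)\log N-C_x-N\int_Ju^N\,dz .
\]
The last term is centered with variance $O(\log N)$, and $\gamma_+^2>2$. So $Y_N(x)\to\infty$ in probability, and dominated convergence yields $\Ex\min\{1,\rho^N(\Gamma)\}\to0$.
\end{proof}

\end{document}
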